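# Without true instruments, the gene-by-gene two-stage LASSO is asymptotically a ridge regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable analyses of genetical genomics data often fit a separate LASSO of each gene's expression on the genotypes, and then regress a phenotype on the fitted values with a network penalty. We ask what this procedure estimates when the first stage selects variants by chance. We consider $n$ individuals with Gaussian errors and $q$ variants in independent linkage blocks of bounded size, where $n^{1+c_0}\le q\le \exp(n^{1/10})$ for some $c_0>0$. For a fixed set of genes with no true instruments, the standardized second stage is asymptotically a penalized ridge regression on the observed expression. The ridge weight of a gene is $(1-R^2)/R^2$, where $R^2=\hat s\log(q/n)/\{n+\hat s\log(q/n)\}+o_P(1)$ and $\hat s$ is the number of variants selected for it. This holds for any gene-wise tuning rule, including cross-validation. The target therefore ranges from marginal association to least squares, and can be wrong even without confounding. For a fixed set of genes with strong sparse instruments, we obtain the exact asymptotic bias and the sharp first-stage penalty level for consistency.

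**Keywords:** gene network; graph-constrained penalization; instrumental variable regression; ridge regression; spurious correlation

## 1 | INTRODUCTION

Gene expression and complex traits share many unmeasured causes, which makes genetic variants attractive as instrumental variables (IVs). Lin et al. (2015) proposed predicting each expression from single nucleotide polymorphisms (SNPs) by penalized regression, and then selecting genes from the predictions. Gao et al. (2019) added the network penalty of Li and Li (2008) to the second stage.

The theory in both papers uses a first-stage penalty large enough to suppress chance associations. In practice, Gao et al. tune by cross-validation, and their data analysis first retains the best 1000 of 312,082 SNPs for each gene using the same 170 individuals. They also standardize the fitted values, so a very small chance fit enters the second stage at full scale. They argue that fitting genes separately is safe because correlation between expressions has little effect on correlation between fitted values.

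What does the second stage estimate when those fitted values come from chance associations? For classical two-stage least squares, many irrelevant instruments lead back to ordinary least squares (OLS) (Bekker, 1994; Bound et al., 1995). That answer relies on projecting all regressors onto one common space. We show that it changes when each gene chooses its own SNPs, and that the cause is the very decorrelation noted by Gao et al.

Existing theory does not cover this situation. Belloni et al. (2012), Zhu (2018) and Gold et al. (2020) work with a consistent first stage. Ma et al. (2026) give a second-order analysis for one endogenous regressor, with strong instruments and a penalty above the noise level. Lennon et al. (2025) decompose the bias of plugging in a machine-learned prediction of one regressor, a form of the "forbidden regression," and evaluate it by simulation. Outside IV regression, Fan et al. (2012) study spurious correlation after selection, and Bellec (2018) gives lower bounds on the LASSO prediction error at small penalties. Celentano and Montanari (2024) characterize two penalized fits jointly for Gaussian designs with dimension proportional to the sample size.

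In this paper we determine the joint geometry of the first-stage fits for discrete, locally correlated genotypes with $q\gg n$, under conditions (C1)–(C4) below. The fit to noise is described along the whole LASSO path, from its first SNP to interpolation. It consists of a multiple of the gene's own error and a remainder that is asymptotically orthogonal across genes. The first part restores the observational association with the phenotype. The second acts as a ridge penalty and prevents full adjustment for other genes.

Section 2 gives the model and results, and Section 3 works through their consequences. Section 4 is a discussion. All proofs are in the Appendix.

## 2 | STATISTICAL METHODS AND ESTIMATION

### 2.1 | Motivation and the model

Let $Y\in\mathbb R^n$ be the phenotype, $X$ the $n\times p$ expression matrix and $G$ the $n\times q$ genotype matrix. The model is

$$Y=X\beta+\eta,\qquad X=G\Gamma+\epsilon. \tag{1}$$

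The rows of $(\epsilon,\eta)$ are i.i.d. centered Gaussian vectors, independent of $G$, with covariance blocks $\Sigma_{11}=(\sigma_j\sigma_k\rho_{jk})$, $\Sigma_{12}$ and $\sigma_{22}$. There is no confounding when $\Sigma_{12}=0$. Put

$$g=\Sigma_{11}\beta+\Sigma_{12}.$$

A single subscript on a matrix denotes a column, and $\|\cdot\|$ is the Euclidean or operator norm.

### 2.2 | Estimation of genetic effects

The first stage computes $\hat X_j=G\hat\Gamma_j$, where

$$\hat\Gamma_j\in\arg\min_\gamma\ \frac1{2n}\|X_j-G\gamma\|^2+\lambda_j\|\gamma\|_1 . \tag{2}$$

For a gene with $\Gamma_j=0$, our results also cover screening. That is, (2) may be restricted to the $m_j\ge n$ SNPs with the largest $|G_l^TX_j|$, with ties broken by index.

Define the *noise fit* $F_j$ as the fitted vector of (2) with $X_j$ replaced by $\epsilon_j$, at the same $\lambda_j$. Let $\hat s_j$ be the number of SNPs it selects. If $\Gamma_j=0$, then $F_j=\hat X_j$. Write

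$$F_j=a_j\epsilon_j+W_j,\qquad W_j\perp\epsilon_j,\qquad \omega_j=\|W_j\|/\sqrt n,\qquad R_j=\frac{F_j^T\epsilon_j}{\|F_j\|\|\epsilon_j\|},$$

with $R_j=0$ if $F_j=0$. Finally, set

$$\lambda_j^*=\sigma_j\sqrt{2\log(q/n)/n}.$$

### 2.3 | Network-constrained regularization

Genes with $\hat X_j=0$ are dropped, and the others are standardized as $\tilde X_j=\sqrt n\,\hat X_j/\|\hat X_j\|$. The second stage is

$$\hat\theta\in\arg\min_\theta\ \frac1{2n}\|Y-\tilde X\theta\|^2+\mathcal P(\theta),\qquad \hat\beta_j=\frac{\sqrt n\,\hat\theta_j}{\|\hat X_j\|}. \tag{3}$$

Gao et al. (2019) use $\mathcal P(\theta)=\mu_1\|\theta\|_1+\mu_2\theta^TL\theta$, where $L$ is the signed Laplacian of a gene network. We allow any finite nonnegative convex $\mathcal P$ with $\mathcal P(0)=0$, and it may depend on the data.

### 2.4 | Theoretical results

Fix $B>1$ and $c_0>0$, and let $n\to\infty$ under the following conditions.

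**(C1)** The rows of $G$ are i.i.d. and centered, with $|G_{il}|\le B$. Their covariance matrix $\Lambda$ has unit diagonal and smallest eigenvalue at least $1/B$. The SNPs form mutually independent blocks of size at most $B$.

**(C2)** $n^{1+c_0}\le q\le\exp(n^{1/10})$ and $\log p=o(\log q)$.

**(C3)** $1/B\le\sigma_j^2\le B$, and $|\rho_{jk}|\le1-1/B$ for $j\ne k$. Also $\sigma_{22}$, $\|\beta\|_1$ and $\|\Gamma_j\|$ are at most $B$, and each $\Gamma_j$ has at most $\log q$ nonzero entries.

**(C4)** Each $\lambda_j>0$ is a function of $G$, $X_j$ and randomness independent of the data.

**Remark 1.** Condition (C1) allows standardized common variants in local linkage disequilibrium. Condition (C4) allows cross-validation and information criteria. All remainder terms below are uniform over genes and pairs of genes.

**Theorem 1.** *Under (C1)–(C4),*

$$R_j^2=\frac{\hat s_j\log(q/n)}{n+\hat s_j\log(q/n)}+o_P(1), \tag{4}$$

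$$nR_j^2\ge\{2-o_P(1)\}\log(q/n)\quad\text{whenever }F_j\ne0, \tag{5}$$

$$\big\|F_j-(1-\lambda_j/\lambda_j^*)_+\,\epsilon_j\big\|=o_P(\sqrt n). \tag{6}$$

**Theorem 2.** *Assume (C1)–(C4), and let $v_j^2=\Gamma_j^T\Lambda\Gamma_j+a_j^2\sigma_j^2+\omega_j^2$. If $\lambda_j\|\Gamma_j\|_1=o_P(v_j^2)$, then*

$$n^{-1}\hat X_j^T\hat X_k=\Gamma_j^T\Lambda\Gamma_k+a_ja_k(\Sigma_{11})_{jk}+\omega_j^2\,1\{j=k\}+o_P(v_jv_k), \tag{7}$$

$$n^{-1}\hat X_j^TY=\Gamma_j^T\Lambda\Gamma\beta+a_jg_j+o_P(v_j). \tag{8}$$

*If $\Gamma=0$, then in addition*

$$n^{-1}\hat X_j^TY=a_j\{g_j+o_P(1)\},\qquad n^{-1}\hat X_j^TX_k=a_j\{(\Sigma_{11})_{jk}+o_P(1)\}. \tag{9}$$

**Remark 2.** The extra condition says that shrinkage of true genetic effects is negligible. It is automatic if $\Gamma_j=0$. It also holds if $\lambda_j=O_P(\lambda_j^*)$ and $n\|\Gamma_j\|^2/(\log q)^2\to\infty$, so heritability may tend to zero. Equations (7) and (8) say that $\hat X_j$ behaves like $G\Gamma_j+a_j\epsilon_j$ plus independent measurement error of variance $\omega_j^2$.

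**Corollary 1 (no true instruments).** *Assume (C1)–(C4) and $\Gamma=0$. Let $p$, $\beta$ and the error covariance be fixed, with $\Sigma_{11}$ nonsingular. Over the retained genes, let $\tilde\theta$ minimize*

$$\frac12E\Big(y-\sum_jR_j\theta_j\frac{x_j}{\sigma_j}\Big)^2+\frac12\sum_j(1-R_j^2)\theta_j^2+\mathcal P(\theta), \tag{10}$$

*where the expectation is over a new individual $(x,y)$ only. Then $\|\hat\theta-\tilde\theta\|=o_P(\max_jR_j)$.*

In the coefficients $R_j\theta_j$, criterion (10) is a regression on the observed standardized expression, with ridge weights $(1-R_j^2)/R_j^2$. When $\mathcal P=0$, equation (4) gives three regimes.

| SNPs selected for each retained gene | Target of the second stage |
|---|---|
| $\hat s_j\ll n/\log q$ | marginal covariances $R_j\,\mathrm{cov}(x_j,y)/\sigma_j$ |
| $\hat s_j\asymp n/\log q$ | ridge regression with weights $n/\{\hat s_j\log(q/n)\}$ |
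| $\hat s_j\gg n/\log q$ | OLS |

**Corollary 2 (strong instruments).** *Assume (C1)–(C4), with $p$, $\beta$ and the error covariance fixed. Suppose $\Gamma^T\Lambda\Gamma\to\Omega$, a positive definite matrix, and $\lambda_j/\lambda_j^*\to t_j\in[0,\infty)$ in probability. Use the network penalty with $L$ fixed and $\mu_1,\mu_2\to0$. With $A=\mathrm{diag}\{(1-t_j)_+\}$,*

$$\hat\beta-\beta\ \to\ (\Omega+A\Sigma_{11}A)^{-1}A\{\Sigma_{12}+\Sigma_{11}(I-A)\beta\} \tag{11}$$

*in probability. The limit vanishes for all $\beta$ and $\Sigma_{12}$ if and only if every $t_j\ge1$.*

**Remark 3.** The term $\Sigma_{12}$ in (11) is the familiar confounding bias. The other term can be present without confounding. The threshold $\lambda_j^*$ is less than half the penalty required in Theorem 1 of Gao et al. (2019). Their theorem has the stronger conclusion of sign consistency, and our results do not contradict it.

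## 3 | EXAMPLES

Consider two genes with $\Gamma=0$, unit variances, correlation $\rho\in(0,1)$ and no confounding. OLS is then consistent. We evaluate (10) at $R_1=R_2=R>0$.

If $\beta=(1,0)^T$ and $\mathcal P=0$, then

$$\frac{\tilde\theta_2}{\tilde\theta_1}=\frac{\rho(1-R^2)}{1-\rho^2R^2}.$$

The null gene receives a share of its neighbor's effect, and that share increases to $\rho$ as the first stage overfits *less*. Signs can also be reversed. If $\beta=(1,-\rho/2)^T$, then $\tilde\theta_2>0$ whenever $R^2\le1/2$.

Return to $\beta=(1,0)^T$ and take $\mathcal P=\mu_1\|\theta\|_1+\mu_2(\theta_1-\theta_2)^2$. If $\tilde\theta_2=0$, then $\tilde\theta_1=(R-\mu_1)_+/(1+2\mu_2)$, and optimality in the second coordinate requires

$$\mu_1\ge\rho R-\rho R^2\tilde\theta_1+2\mu_2\tilde\theta_1\ge\rho R(1-R^2).$$

Thus (10) selects the null gene whenever $\mu_1<\rho R(1-R^2)$, whatever the network weight. By (5), a single chance SNP already makes $R$ at least of order $\sqrt{(\log q)/n}$.

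For the dimensions of the liver data in Gao et al. (2019), $n/\log(q/n)\approx23$. Formula (4) then suggests that about 23 irrelevant SNPs can give $R^2\approx1/2$. This only indicates scale, since we have not reanalyzed those data.

## 4 | DISCUSSION

Equation (7) confirms the observation of Gao et al. (2019) when the $a_j/v_j$ are small: correlation between fitted values then reflects shared genetic effects only. This does not make the procedure safe. With no true instruments, the first stage multiplies gene–phenotype correlations by $R_j$, but gene–gene correlations by $R_jR_k$. The second stage therefore sees the associations more clearly than the co-expression that explains them.

In the setting of Corollary 1, with all genes retained, (9) shows that $(\hat X^TX)^{-1}\hat X^TY$ converges to the OLS limit. Using the fits as instruments thus removes the ridge effect, although it leaves the confounding.

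Our results are asymptotic, and the remainders in the proofs vanish slowly. We do not determine which point of the path cross-validation chooses. Long-range linkage disequilibrium, population structure and non-Gaussian errors are not covered.

## REFERENCES

Bekker PA (1994) Alternative approximations to the distributions of instrumental variable estimators. *Econometrica*, 62, 657–681.

Bellec PC (2018) The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Belloni A, Chen D, Chernozhukov V and Hansen C (2012) Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica*, 80, 2369–2429.

Bound J, Jaeger DA and Baker RM (1995) Problems with instrumental variables estimation when the correlation between the instruments and the endogenous explanatory variable is weak. *Journal of the American Statistical Association*, 90, 443–450.

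Celentano M and Montanari A (2024) Correlation adjusted debiased Lasso: debiasing the Lasso with inaccurate covariate model. *Journal of the Royal Statistical Society, Series B*, 86.

Fan J, Guo S and Hao N (2012) Variance estimation using refitted cross-validation in ultrahigh dimensional regression. *Journal of the Royal Statistical Society, Series B*, 74, 37–65.

Feller W (1943) Generalization of a probability limit theorem of Cramér. *Transactions of the American Mathematical Society*, 54, 361–372.

Gao B, Liu X, Li H and Cui Y (2019) Integrative analysis of genetical genomics data incorporating network structures. *Biometrics*, 75, 1063–1075.

Gold D, Lederer J and Tao J (2020) Inference for high-dimensional instrumental variables regression. *Journal of Econometrics*, 217, 79–111.

Lennon C, Rubin E and Waddell GR (2025) Machine learning the first stage in 2SLS: practical guidance from bias decomposition and simulation. arXiv:2505.13422.

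Li C and Li H (2008) Network-constrained regularization and variable selection for analysis of genomic data. *Bioinformatics*, 24, 1175–1182.

Lin W, Feng R and Li H (2015) Regularization methods for high-dimensional instrumental variables regression with an application to genetical genomics. *Journal of the American Statistical Association*, 110, 270–288.

Ma Y, Navjeevan M and Salahub B (2026) Choosing the dictionary and penalty for IV-LASSO. arXiv:2609.07033.

Rudelson M and Vershynin R (2013) Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18, no. 82.

Tibshirani RJ and Taylor J (2012) Degrees of freedom in lasso problems. *Annals of Statistics*, 40, 1198–1232.

Wainwright MJ (2009) Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55, 2183–2202.

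Zhu Y (2018) Sparse linear models and $\ell_1$-regularized 2SLS with high-dimensional endogenous regressors and instruments. *Journal of Econometrics*, 202, 196–213.

## APPENDIX: PROOFS

### A.1 | Notation and standard results

Write $\ell=\log q$. Constants $c,C>0$ depend only on $B$ and $c_0$, and "whp" means with probability tending to one. All $o(\cdot)$ terms and equivalences $\sim$ are uniform over genes and tuning parameters. Besides the Hoeffding and Bernstein inequalities, we use three standard facts.

**(F1)** (Feller, 1943.) Let $\xi_i$ be independent and centered, with $|\xi_i|\le\varepsilon$ and variances summing to one. For $s\ge1$ and $\varepsilon s^3\le c$, we have $\Pr(|\sum_i\xi_i|>s)=2\bar\Phi(s)\{1+O(\varepsilon s^3)\}$, where $\bar\Phi$ is the standard normal tail.

**(F2)** (Hanson–Wright; Rudelson and Vershynin, 2013.) Let $\xi\in\mathbb R^n$ have independent centered coordinates with sub-Gaussian norms at most $C$. For an orthogonal projection $P$ and $\delta\le1$, we have $\Pr(|\|P\xi\|^2-E\|P\xi\|^2|>\delta n)\le2e^{-c\delta^2n}$.

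**(F3)** (Tibshirani and Taylor, 2012.) The LASSO residual is the projection of the response onto $\mathcal K_\lambda=\{u:|G_l^Tu|\le n\lambda\text{ for every candidate SNP }l\}$.

Put $e_j=\epsilon_j/\|\epsilon_j\|$ and $V=\epsilon\beta+\eta$. Whp, $\max_j\|e_j\|_\infty\le C\sqrt{\ell/n}$, and all sample second moments of $\epsilon_1,\dots,\epsilon_p,V$ are within $o(1)$ of their expectations. In Lemmas 1–3 we condition on errors with these properties.

The *scores* $z_{lj}=G_l^Te_j$ then have unit variance. Two distinct scores have correlation $\Lambda_{ll'}e_j^Te_k$, which is at most $\bar\rho=1-1/(2B)$ in absolute value. Since $\ell^2/\sqrt n\to0$, (F1) has relative error $o(1)$ at levels $O(\sqrt\ell)$, both for a score and for the standardized sum or difference of two scores.

Let $\nu(s)=2q\bar\Phi(s)$, and define $\tau_0$ and $\tau_1$ by $\nu(\tau_0)=n\ell^{-3/4}$ and $\nu(\tau_1)=n(\log\ell)/\ell$. Mills' ratio gives

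$$\tau_0^2\sim\tau_1^2\sim2\log(q/n)\asymp\ell,\qquad \tau_1-\tau_0\asymp\frac{\log\ell}{\sqrt\ell},\qquad qe^{-\tau_0^2/2}\asymp n\ell^{-1/4}. \tag{A1}$$

Let $N_j(s)=\#\{l:|z_{lj}|>s\}$, and let $T_j$ be the union of the blocks containing some $l$ with $|z_{lj}|>\tau_0$. Write $S(x,\tau)=\mathrm{sign}(x)(|x|-\tau)_+$, applied coordinatewise, and $\psi_j(\tau)=S(z_j,\tau)$.

Fix $\zeta\in(0,1/4)$ with $2(1-2\zeta)^2>1+\bar\rho$. For genes $j,k$, possibly equal, consider the absolute scores of a block for these genes. Call the block *$\tau$-irregular* if one of them exceeds $(1+\zeta)\tau$ or two of them exceed $(1-2\zeta)\tau$. Split $\psi_j=\psi_j^{\rm reg}+\psi_j^{\rm irr}$ accordingly.

### A.2 | Large scores

**Lemma 1.** *Whp, the following hold for all $j,k$ and all $\tau\ge\tau_1$.*

*(a) $\|z_j\|_\infty\le2\sqrt\ell$, and $|N_j(s)-\nu(s)|\le o(1)\nu(s)+\ell^2$ for all $s\ge\tau_0$.*

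*(b) $T_j$ is disjoint from the support of $\Gamma_k$.*

*(c) If $\nu(\tau)\ge\ell^5$, then $\|\psi_j(\tau)\|_1\sim\nu(\tau)/\tau$ and $\|\psi_j(\tau)\|^2\sim2\nu(\tau)/\tau^2$.*

*(d) $\|\psi_j^{\rm irr}(\tau)\|\le o(1)\|\psi_j(\tau)\|$.*

*Proof.* (a) The first bound follows from (F1) and a union bound. For $s\le2\sqrt\ell$, the count $N_j(s)$ is a sum of independent block counts bounded by $B$, with mean $\sim\nu(s)$. By Bernstein's inequality, its deviation is at most $C\sqrt{\ell\nu(s)}+C\ell\le\nu(s)/\sqrt\ell+C\ell^{3/2}$ with probability at least $1-2/q$. Apply this on a grid of mesh $1/\ell$. Across a cell, $\nu$ changes by a factor $1+o(1)$, so monotonicity gives the claim. For $s>2\sqrt\ell$ it is trivial.

(b) The failure probability is at most $Cp^2\ell\,\nu(\tau_0)/q\to0$.

(c) We have $\|\psi_j\|_1=\int_\tau^{2\sqrt\ell}N_j(s)\,ds$ and $\|\psi_j\|^2=\int_\tau^{2\sqrt\ell}2(s-\tau)N_j(s)\,ds$. Insert (a) and use Mills' ratio. The additive errors $O(\ell^{5/2})$ and $O(\ell^3)$ are negligible.

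(d) We may assume $\tau\le2\sqrt\ell$. Let $M(\tau)$ count the irregular blocks. If two scores exceed $(1-2\zeta)\tau$ in absolute value, then their sum or difference exceeds twice that level, and its variance is at most $2(1+\bar\rho)$. By (F1) and the choice of $\zeta$,
$$EM(\tau)\le Cq\,e^{-(1+c)\tau^2/2}.$$
For integers $s\in[\tau_1-1,2\sqrt\ell]$, this gives $EM(s)\le q^{-2c_1}\nu(s+2)$ for some constant $c_1>0$. Markov's inequality, a union bound and monotonicity show that, whp, $M(\tau)\le q^{-c_1}\nu(\tau+1)$ for all $j,k,\tau$.

If $M(\tau)=0$, there is nothing to prove. Otherwise $\nu(\tau+1)\ge q^{c_1}$, so $\|\psi_j\|^2\ge N_j(\tau+1)\ge\nu(\tau+1)/2$. Since $\|\psi_j^{\rm irr}\|^2\le4B\ell M(\tau)$, the claim follows. ∎

### A.3 | The SNPs with large scores

**Lemma 2.** *Let $P_{jk}$ project onto $\{e_j,e_k\}^\perp$, and let $U$ be the union of $T_j$, $T_k$ and the supports of $\Gamma_j$ and $\Gamma_k$. For a sufficiently large constant $C_1$, whp for all $j,k$,*

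$$\|n^{-1}G_U^TP_{jk}G_U-\Lambda_{UU}\|\le\delta:=C_1\ell^{-1/8}.$$

*Proof.* Fix $j,k$. A *labeling* chooses $h\le n$ SNPs from different blocks and assigns to each chosen $l$ a vector $f_l\in\{\pm e_j,\pm e_k\}$. Let $U'$ be the union of their blocks and the two supports, so that $|U'|\le Bh+2\ell$. Let $\mathcal E$ be the event that $G_l^Tf_l>\tau_0$ for all chosen $l$, and $\mathcal B$ the event that the asserted bound fails for $U'$. On the event of Lemma 1(a), failure for $U$ implies $\mathcal E\cap\mathcal B$ for some labeling.

Let $\mathbb Q$ be the law of $G$ tilted by $\exp(\tau_0\sum_lG_l^Tf_l)$. Since $\log Ee^{\tau_0G_l^Tf_l}=\tau_0^2/2+O(\tau_0^3\|f_l\|_\infty)$,

$$\Pr(\mathcal E\cap\mathcal B)\le(2e^{-\tau_0^2/2})^h\,\mathbb Q(\mathcal B).$$

Under $\mathbb Q$, genotypes remain bounded and independent across individuals and blocks. Block covariance matrices change by $O(\ell/\sqrt n)$. For $l'$ in the block of a chosen $l$,
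$$E_{\mathbb Q}G_{il'}=\tau_0\Lambda_{ll'}f_{il}+O(\ell f_{il}^2).$$
The projection $P_{jk}$ annihilates the linear term. Hence $P_{jk}E_{\mathbb Q}G_{U'}$ has Frobenius norm $O(\ell^{3/2})=o(\delta\sqrt n)$.

For a unit vector $\gamma$, the vector $(G_{U'}-E_{\mathbb Q}G_{U'})\gamma$ has independent centered coordinates, with bounded sub-Gaussian norms and variances $\gamma^T\Lambda_{U'U'}\gamma+O(\ell/\sqrt n)$. Applying (F2) on a $1/4$-net of the unit sphere gives $\mathbb Q(\mathcal B)\le2\cdot9^{Bh+2\ell}e^{-c\delta^2n}$. Summing over labelings and pairs of genes bounds the failure probability by

$$o(1)+2p^2\,9^{2\ell}\big(1+8\cdot9^Be^{-\tau_0^2/2}\big)^qe^{-c\delta^2n}.$$

By (A1), the second term is at most $\exp\{(C-cC_1^2)n\ell^{-1/4}\}$, which tends to zero for large $C_1$. ∎

### A.4 | The early part of the path

**Lemma 3.** *Whp, for each $j$ there is $\bar\lambda_j\sim\lambda_j^*$ with the following properties.*

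*(a) For every $\lambda\ge\bar\lambda_j$, the coefficient vector of the noise fit is unique and supported on $T_j$. It equals $\kappa b$, where $\kappa>0$ and $\|b-\psi_j(\tau)\|\le o(1)\|\psi_j(\tau)\|$ for some $\tau\ge\tau_1$.*

*(b) Statements (4) and (5) hold uniformly over $\lambda\ge\bar\lambda_j$.*

*(c) At $\lambda=\bar\lambda_j$, we have $R_j\to1$ and $\|F_j\|=o(\sqrt n)$.*

*Proof.* We use the primal–dual witness method of Wainwright (2009), and drop the gene index where possible. Write
$$G=ez^T+\sqrt nH,\qquad H=n^{-1/2}(I-ee^T)G.$$
Let $T$ consist of the candidate SNPs in $T_j$. Since $N(\tau_0)<n$, it contains every $l$ with $|z_l|>\tau_0$, even after screening. For $\tau\ge\tau_1$, let $b=b(\tau)$ minimize

$$\tfrac12\|Hb\|^2-z^Tb+\tau\|b\|_1$$

over vectors supported on $T$. By Lemma 2, $K=H_T^TH_T$ is within $\delta$ of $\Lambda_{TT}$. Thus $b$ is unique and is $C\sqrt n$-Lipschitz in $\tau$. It vanishes for $\tau\ge2\sqrt\ell$.

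*Step 1: comparison with soft thresholding.* In this step, restrict all vectors and $\Lambda$ to $T$, and define irregularity with $k=j$. Put $\tilde z=z-(\Lambda-I)\psi^{\rm reg}$. A regular block has at most one nonzero entry of $\psi$. If it has one, that entry has size at most $\zeta\tau$, and the other scores have size at most $(1-2\zeta)\tau$. Therefore

$$\tilde z_l=z_l\quad\text{unless}\quad\max(|z_l|,|\tilde z_l|)\le(1-\zeta)\tau. \tag{A2}$$

In particular $\psi=S(\tilde z,\tau)$, so $\tilde z-\psi\in\tau\partial\|\psi\|_1$. Define

$$d=(z-K\psi)-(\tilde z-\psi)=(\Lambda-K)\psi-(\Lambda-I)\psi^{\rm irr}.$$

Lemmas 1(d) and 2 give $\|d\|\le o(1)\|\psi\|$. Since $z-Kb\in\tau\partial\|b\|_1$, monotonicity of the subdifferential gives $(b-\psi)^TK(b-\psi)\le d^T(b-\psi)$. With $r=(I-K)(b-\psi)+d$, we conclude that

$$b=S(\tilde z+r,\tau),\qquad \|b-\psi\|+\|r\|\le o(1)\|\psi\|,\qquad \|Hb\|^2=\{1+o(1)\}\|\psi\|^2. \tag{A3}$$

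The last relation uses $(\psi^{\rm reg})^T\Lambda\psi^{\rm reg}=\|\psi^{\rm reg}\|^2$.

*Step 2: SNPs outside $T_j$.* Condition also on $T_j$ and $G_{T_j}$. Screening then leaves at most $n+1$ possible sets $T$, and each determines the path $b(\cdot)$. Every other block has its original law, conditioned on an event of probability at least $1/2$.

By Hoeffding's inequality and a union bound, whp $|G_l^THb|\le C\sqrt\ell\,\|Hb\|$ for all genes, all $l\notin T_j$, all possible $T$, and all $\tau$ in a grid of mesh $n^{-2}$ on $[\tau_1,2\sqrt\ell]$. By (A3) and Lemma 1(c),
$$\|Hb\|^2\le C\|\psi(\tau_1)\|^2\le Cn(\log\ell)/\ell^2.$$
Using $H_l^THb=n^{-1/2}G_l^THb$, the Lipschitz bound and (A1), we obtain for every $\tau\ge\tau_1$

$$|H_l^THb|\le C\sqrt{(\log\ell)/\ell}<\tau_1-\tau_0 .$$

Hence $|z_l-H_l^THb|<\tau$ for all $l\notin T_j$.

*Step 3: identification with the LASSO.* Optimality gives $z^Tb=\|Hb\|^2+\tau\|b\|_1\ge0$. Set $\kappa=\|\epsilon\|/(n+z^Tb)$. Then

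$$G(\kappa b)=\kappa\{(z^Tb)e+\sqrt nHb\},\qquad n^{-1}G^T(\epsilon-G\kappa b)=\kappa(z-H^THb).$$

Thus $\kappa b$ solves the LASSO at $\lambda=\kappa\tau$. It is unique by the strict inequality of Step 2 and the full column rank of $G_T$.

Let $\bar\lambda$ be the value of $\kappa\tau$ at $\tau_1$. Since $\kappa\tau$ is continuous and tends to infinity, it takes every value $\lambda\ge\bar\lambda$. This proves (a). For $b\neq0$, it also gives

$$\frac{R^2}{1-R^2}=\frac{(z^Tb)^2}{n\|Hb\|^2}. \tag{A4}$$

As $z^Tb\ge\tau_1\|b\|$ and $\|b\|\sim\|Hb\|$, statement (5) follows.

*Step 4: the number of selected SNPs.* We may assume $\tau\le2\sqrt\ell$. For each fixed $u>0$, (A2) and (A3) give

$$N(\tau+u/\tau)-\frac{\tau^2\|r\|^2}{u^2}\le\hat s\le N(\tau-u/\tau)+\frac{\tau^2\|r\|^2}{u^2}.$$

Splitting the coordinates at $|z_l|=\tau-1/\tau$ and using $(|r_l|-1/\tau)_+\le\tau r_l^2$ also gives

$$\|b-\psi\|_1\le N(\tau-1/\tau)^{1/2}\|r\|+\tau\|r\|^2.$$

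Suppose $\nu=\nu(\tau)\ge\ell^5$. Then $\tau^2\|r\|^2=o(\nu)$ and $N(\tau\pm u/\tau)\sim e^{\mp u}\nu$. Since $u$ is arbitrary, $\hat s\sim\nu$. Moreover, $\|b\|_1\sim\nu/\tau$, $\|Hb\|^2\sim2\nu/\tau^2$ and $z^Tb\sim\nu$. By (A4),

$$\frac{R^2}{1-R^2}\sim\frac{\hat s\,\tau^2}{2n}. \tag{A5}$$

If $\nu\ge n/\ell^2$, then $\tau^2\sim2\log(q/n)$, and (4) follows. If $\ell^5\le\nu<n/\ell^2$, both $R^2$ and $\hat s\ell/n$ are $o(1)$, so (4) again holds.

If $\nu<\ell^5$, monotonicity gives $\|\psi\|^2\le C\ell^4$, and hence $\hat s\le C\ell^5$. Since $(z^Tb)^2\le4\ell\hat s\|b\|^2$, both $R^2$ and $\hat s\ell/n$ are $O(\ell^6/n)=o(1)$. This proves (b).

Finally, at $\tau=\tau_1$ the right side of (A5) has order $\log\ell$, so $R\to1$. There $z^Tb\sim\nu(\tau_1)=o(n)$. Thus $\|F\|=\kappa z^Tb/R=o(\sqrt n)$ and $\bar\lambda\sim\sigma\tau_1/\sqrt n\sim\lambda^*$. ∎

### A.5 | Proof of Theorem 1

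Drop the gene index. Let $\bar F$ be the noise fit at $\bar\lambda$, let $\bar u=\epsilon-\bar F$, and let $\phi=o(1)$ be the angle between $\bar F$ and $\epsilon$.

For $\lambda\ge\bar\lambda$, Lemma 3 gives (4) and (5). By (F3), $\|F\|=\mathrm{dist}(\epsilon,\mathcal K_\lambda)\le\|\bar F\|=o(\sqrt n)$, which gives (6).

Now let $\alpha=\lambda/\bar\lambda<1$. Since $\mathcal K_\lambda=\alpha\mathcal K_{\bar\lambda}$, the vector $\bar F$ is normal to $\mathcal K_\lambda$ at $\alpha\bar u$. Therefore $\alpha\bar u+s\bar F$ projects onto $\alpha\bar u$ for every $s\ge0$. Put
$$w=\epsilon-\alpha\bar u=(1-\alpha)\epsilon+\alpha\bar F.$$
Projections are nonexpansive, and $\epsilon^T\bar F\ge0$, so

$$\|F-w\|\le\min_{s\ge0}\|w-s\bar F\|=(1-\alpha)\|\epsilon\|\sin\phi\le\|w\|\sin\phi .$$

This proves (6). The angle between $F$ and $w$ is at most $\phi$, as is the angle between $w$ and $\epsilon$. Hence

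$$R\ge\cos2\phi\to1\qquad\text{uniformly over }\lambda<\bar\lambda, \tag{A6}$$

which implies (5).

For (4), it remains to show that $\hat s\ell/n\to\infty$ in this range. Given $G$, the vector $e$ is uniform on the sphere. The beta distribution of its squared projection shows that it lies within distance $t\le1$ of a fixed subspace of dimension at most $n/2$ with probability at most $(Ct)^{n/2}$.

Fix $m\ge1$. There are at most $e^{2mn}$ sets of at most $mn/\ell$ SNPs. For a small constant $t=t(m)$, whp no $e_j$ is within $t$ of the span of any such set. But $e$ is within $\sqrt{1-R^2}=o(1)$ of the span of the selected SNPs. Thus $\hat s>mn/\ell$ whp, and $m$ is arbitrary. ∎

### A.6 | Proof of Theorem 2

*Separating signal from noise.* Let $u$ and $u_0$ be the projections of $X_j$ and $\epsilon_j$ onto $\mathcal K_{\lambda_j}$. Then $\hat X_j-G\Gamma_j-F_j=u_0-u$. The standard projection inequality gives

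$$\|u-u_0\|^2\le(u-u_0)^TG\Gamma_j\le2n\lambda_j\|\Gamma_j\|_1=o_P(nv_j^2).$$

It therefore suffices to prove (7) and (8) with $\hat X_j$ replaced by $G\Gamma_j+a_j\epsilon_j+W_j$.

*Products with the errors.* Let $Z$ be any of $\epsilon_1,\dots,\epsilon_p,V$. It is a multiple of $\epsilon_j$ plus a Gaussian vector independent of $(G,\epsilon_j)$, whose entries are i.i.d. with bounded variance. By (C4), that vector is independent of $W_j$, and $W_j\perp\epsilon_j$. Also $G\Gamma_j$ is independent of $Z$. Since $\log(2p)=o(\ell)$, a union bound gives

$$|W_j^TZ|\le o_P(\sqrt\ell)\|W_j\|,\qquad |(G\Gamma_j)^TZ|\le o_P(\sqrt\ell)\|G\Gamma_j\|. \tag{A7}$$

These products are negligible in (7) and (8). The products among the errors contribute $a_ja_k\{(\Sigma_{11})_{jk}+o_P(1)\}$ and $a_j\{g_j+o_P(1)\}$.

*The remaining products.* If $\lambda_j<\bar\lambda_j$, then $\omega_j=o_P(v_j)$ by (A6), and $W_j$ may be discarded. Otherwise, Lemma 3 gives $W_j=(I-e_je_j^T)G\gamma_j$, where $\gamma_j=\kappa_jb_j$ is supported on $T_j$ and $\|\gamma_j\|\asymp\omega_j$.

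By (A7), and since $|e_j^Te_k|\le\bar\rho$ for $j\ne k$, applying $P_{jk}$ changes each of $W_j,W_k,G\Gamma_j,G\Gamma_k$ by an $o_P(1)$ fraction of its length. By Lemma 2, their inner products divided by $n$ equal the $\Lambda$-inner products of $\gamma_j,\gamma_k,\Gamma_j,\Gamma_k$, up to $o_P(1)$ times the product of the norms. Lemma 1(b) gives $\gamma_j^T\Lambda\Gamma_k=0$, because $T_j$ is a union of blocks.

For $j\ne k$, let $\tau$ and $\tau'$ be the thresholds given by Lemma 3, with the genes labeled so that $\tau\le\tau'$. A block on which both $\psi_j(\tau)$ and $\psi_k(\tau')$ are nonzero is $\tau$-irregular. By Lemma 1(d),

$$|\psi_j^T\Lambda\psi_k|\le B\|\psi_j^{\rm irr}\|\|\psi_k\|\le o(1)\|\psi_j\|\|\psi_k\|.$$

Lemma 3(a) now gives $\gamma_j^T\Lambda\gamma_k=o_P(\omega_j\omega_k)$. Since $\|W_j\|^2/n=\omega_j^2$, this proves (7). The same estimates prove (8), because $Y=\sum_k\beta_kG\Gamma_k+V$ and $\|\beta\|_1\le B$.

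*The case $\Gamma=0$.* Here $\hat X_j=a_j\epsilon_j+W_j$ exactly. By (5), whp $\omega_j\le Ca_j\sqrt{n/\ell}$. Thus (A7) gives $n^{-1}W_j^TZ=o_P(a_j)$, which proves (9). ∎

### A.7 | Proofs of the corollaries

For Corollary 1, restrict to the retained genes and put
$$D=\mathrm{diag}(R_j),\qquad J=D(\rho_{jk})D+I-D^2,\qquad h_j=R_jg_j/\sigma_j.$$
Up to a constant, (10) is $\frac12\theta^TJ\theta-h^T\theta+\mathcal P(\theta)$. The smallest eigenvalue of $J$ is at least that of $(\rho_{jk})$.

Since $a_j=R_j\|F_j\|/\|\epsilon_j\|$, equations (7) and (9) give

$$\hat J:=\tilde X^T\tilde X/n=J+o_P(1),\qquad \hat h_j:=\tilde X_j^TY/n=h_j+o_P(R_j).$$

Monotonicity of $\partial\mathcal P$ and $0\in\partial\mathcal P(0)$ give $\tilde\theta^TJ\tilde\theta\le h^T\tilde\theta$, so $\|\tilde\theta\|=O(\max_jR_j)$. Monotonicity also gives

$$(\hat\theta-\tilde\theta)^T\hat J(\hat\theta-\tilde\theta)\le(\hat\theta-\tilde\theta)^T\{\hat h-h-(\hat J-J)\tilde\theta\}.$$

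The vector in braces is $o_P(\max_jR_j)$, which proves Corollary 1.

For Corollary 2, we have $\lambda_j\|\Gamma_j\|_1=O_P(\ell/\sqrt n)$, and $v_j$ is bounded away from zero, so Theorem 2 applies. By (6), $a_j\to(1-t_j)_+$ and $\omega_j\to0$ in probability. Hence
$$\hat X^T\hat X/n\to\Omega+A\Sigma_{11}A,\qquad \hat X^TY/n\to\Omega\beta+Ag.$$
The penalty vanishes, so $\hat\beta\to(\Omega+A\Sigma_{11}A)^{-1}(\Omega\beta+Ag)$. Subtracting $\beta$ gives (11). This limit is zero if $A=0$. If $A_{jj}>0$, it is nonzero when $\beta=0$ and $(\Sigma_{12})_j\ne0$. ∎
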